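# Global convergence of the block proximal iteratively reweighted algorithm without a jointly Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block proximal iteratively reweighted algorithm with extrapolation (BPIREe) only needs each partial gradient of the loss to be Lipschitz in its own block. Its convergence theorem also assumes that the full gradient is locally Lipschitz. We remove this assumption. The iterates have finite length and converge whenever the Kurdyka–Łojasiewicz (KL) inequality holds at a limit point with a desingularizing function $\varphi$ satisfying $\int_0\varphi(s)\,ds/s<\infty$. This covers every KL exponent. The condition is sharp: for each $\varphi$ violating it, we construct a three-block problem with desingularizing function $\varphi+2\sqrt{s}$ whose cyclic iterates accumulate on a circle. One such problem is definable in an o-minimal structure. We also determine the optimal rates; for exponent $1/2$ the rate is $\exp(-ck^{1/3})$. The objective values need not be monotone, and for reweighted $\ell_1$ the concave function need not be differentiable.

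**Keywords:** Block coordinate update; Extrapolation; KL property; Dini condition

## 1. Introduction

Let $s_1,\dots,s_m$ be a partition of $\{1,\dots,n\}$. We study the problem
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x_{s_1},\dots,x_{s_m})+\sum_{j=1}^nP(x_j),\qquad P:=\lambda\,h\circ g,\quad\lambda>0,\tag{1}
$$
under the following conditions.

**Assumption 1.**

(i) $f$ is continuously differentiable. For each $i$, the map $x_{s_i}\mapsto\nabla_{s_i}f(x)$ is Lipschitz, with a constant that is bounded when the other blocks range over a bounded set.

(ii) $g:\mathbb R\to\mathbb R_+$ is convex, $h$ is concave and nondecreasing on an interval containing $\operatorname{Im}(g)$, and one of the following holds:

- (a) $h$ is differentiable and $h'$ is locally Lipschitz;
- (b) $g=|\cdot|$ and $h$ has a finite right derivative at $0$. In this case $h'$ denotes the right derivative.

(iii) $F$ is coercive.

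The logarithmic, SCAD and MCP penalties satisfy (ii)(a). The capped $\ell_1$ penalty satisfies (ii)(b).

Lu et al. [9] introduced proximal iterative reweighting for (1), and Sun et al. [15] proved convergence of its iterates under the KL property. Extrapolation was added by Yu and Pong [20] and by Wang et al. [16]. Following Xu and Yin [18], Zhang and Yang [21] combined it with block updates to obtain BPIREe; see also [7] for a recent block reweighted scheme. The main theorem of [21] gives convergence of the whole sequence under the KL property. Besides (ii)(a) with $h'>0$, it requires nonincreasing objective values, small extrapolation parameters, and the condition
$$
\nabla f\text{ is Lipschitz in all variables jointly near the limit point.}\tag{J}
$$

Condition (J) plays no part in choosing the stepsizes. It is used to compare partial gradients evaluated at different points. The same condition, or its analogue for surrogate functions, is assumed for PALM [4], iPALM [12], the method of [18] and TITAN [6]. It is also assumed in the recent analysis of randomized block orders by W. Yang [19]. For convex $f$, uniform block smoothness implies (J) [11]. For nonconvex $f$ it does not, as the classical example $x_1x_2\log(x_1^2+x_2^2)$ shows.

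We determine what happens without (J). The deciding condition on the desingularizing function is the Dini condition
$$
\int_0\frac{\varphi(s)}s\,ds<\infty.\tag{D}
$$
Our results are as follows.

1. Under (D), the BPIREe iterates have finite length and converge (Theorem 3.4). Every $\varphi(s)=cs^{1-\theta}$ with $\theta\in[0,1)$ satisfies (D).
2. Condition (D) cannot be weakened, even for three blocks, cyclic order, a constant stepsize and no extrapolation (Theorem 5.2). Definability in an o-minimal structure cannot replace it (Example 5.3).
3. Without (J), the optimal rates are $\exp(-ck^{1/3})$ for $\theta=1/2$ and $k^{-(1-\theta)/(2\theta-1)}(\log k)^{1/(2\theta-1)}$ for $\theta>1/2$ (Theorems 3.5 and 5.4).
4. For $g=|\cdot|$, no smoothness of $h$ is needed, and the KL property is required only of $F$. The closest result we know for a nonsmooth concave part, by Liu et al. [8], requires it of an auxiliary function involving a conjugate.

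Theorem 3.4 also covers every KL function when (J) holds, so it contains the convergence theorem of [21]. We drop the monotonicity requirement and enlarge the extrapolation range too. For these two points we use the standard Lyapunov argument for inertial methods [6, 12, 17].

Section 2 collects preliminaries. Section 3 states the algorithm and proves convergence. Section 4 treats $\ell_p$ regularization, Section 5 gives the examples, and Section 6 concludes.

**Notations.** The norm is Euclidean and $B_\rho(x)$ is an open ball. The letters $c,C$ denote positive constants that do not depend on the iteration and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$. The symbol $\int_0$ denotes integration over a sufficiently short interval $(0,s_0)$.

## 2. Preliminaries

We write $\partial$ for the limiting subdifferential and call $x$ critical if $0\in\partial F(x)$. By [14, 8.8 and 10.5],
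$$\partial F(x)=\nabla f(x)+\partial P(x_1)\times\dots\times\partial P(x_n).$$
In case (a), a first-order expansion of $h$ gives $\lambda h'(g(t))\,\partial g(t)\subset\partial P(t)$. In case (b),
$$
[-\lambda h'(0),\lambda h'(0)]\subset\partial P(0),\qquad \lambda h'(|t|)\operatorname{sign}t\in\partial P(t)\quad(t\ne0).\tag{2}
$$
The second relation holds because $h'$ is right-continuous and $h$ is differentiable on a dense set. In both cases $F$ is continuous.

**Definition 2.1** ([3, 4]). $F$ has the KL property at $x^*$ with desingularizing function $\varphi:[0,\eta)\to\mathbb R_+$ if $\varphi$ is continuous and concave, $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
$$\varphi'(F(x)-F(x^*))\operatorname{dist}(0,\partial F(x))\ge1$$
for all $x$ near $x^*$ with $0<F(x)-F(x^*)<\eta$. If $\varphi(s)=cs^{1-\theta}$, we call $\theta$ a KL exponent.

By Fubini's theorem, (D) is equivalent to
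$$\int_0\varphi'(s)\log(1/s)\,ds<\infty.\tag{3}$$

Block smoothness does not bound the mixed second derivatives of $f$, but it does bound the Laplacian. The classical gradient estimate for Poisson's equation [5, Chapter 3] therefore applies. We include a proof.

**Lemma 2.2.** *Under Assumption 1(i), for every ball $K$ there is $C$ such that*
$$\|\nabla f(x)-\nabla f(y)\|\le C\|x-y\|\log\Big(e+\frac1{\|x-y\|}\Big)\qquad(x,y\in K,\ x\ne y).$$

*Proof.* Let $u=\chi f$, where $\chi$ is smooth, compactly supported and equal to $1$ near $K$. Each $\partial_ju$ is Lipschitz along all lines parallel to the $j$th axis, with a common constant. Hence the distribution $\Delta u$ is a bounded function.

Let $G_t$ be the heat kernel and $u_t=G_t*u$, so that $\partial_tu_t=G_t*\Delta u$. We have $\|\nabla G_t\|_{L^1}\le Ct^{-1/2}$ and $\|\nabla^2G_t\|_{L^1}\le Ct^{-1}$. Integrating over $(0,t)$ and $(t,1)$, respectively, gives
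$$\|\nabla u_t-\nabla u\|_\infty\le C\sqrt t,\qquad\|\nabla^2u_t\|_\infty\le C(1+\log(1/t))\qquad(0<t\le1).$$
For $\|x-y\|\le1$, take $t=\|x-y\|^2$. For larger distances, use the boundedness of $\nabla u$. ∎

**Corollary 2.3.** *If $f$ is also semialgebraic, or definable in a polynomially bounded o-minimal structure, then (J) holds at every point.*

*Proof.* The modulus of continuity of $\nabla f$ on a closed ball is definable. In such a structure, a definable function of one variable either vanishes near $0^+$ or is asymptotic to a nonzero multiple of a power $t^r$ [10]. Lemma 2.2 forces $r\ge1$. ∎

## 3. The algorithm and its convergence

At iteration $k$ a block $b_k\in\{s_1,\dots,s_m\}$ is selected. Let $k^-$ be the previous iteration at which this block was selected.

**Algorithm 1** (BPIREe [21]). Given $x^0$, for $k=1,2,\dots$:

1. Choose $b_k$ and set $\hat x^k=x^{k-1}+\beta_k(x^{k^-}-x^{k^--1})$. At the first update of a block, set $\hat x^k=x^{k-1}$.
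2. Set $w_j^k=\lambda h'(g(x_j^{k-1}))$ for $j\in b_k$.
3. Keep the other blocks fixed and compute
$$
x^k_{b_k}=\arg\min_u\Big\{\langle\nabla_{b_k}f(\hat x^k)+e^k,u\rangle+\frac{\|u-\hat x_{b_k}^k\|^2}{2\alpha_k}+\sum_{j\in b_k}w_j^kg(u_j)\Big\}.\tag{4}
$$

The algorithm of [21] has $e^k=0$. For use in Section 4 we allow $\|e^k\|\le C\sigma^k$, where $\sigma\in(0,1)$ is fixed.

Let $L_k>0$ be a Lipschitz constant for the gradient of $f$ as a function of block $b_k$, with the other blocks fixed at $x^{k-1}$. Let $\ell_k\in[0,L_k]$ be such that adding $\frac{\ell_k}2\|\cdot\|^2$ makes this function convex. The choice $\ell_k=L_k$ is always valid.

**Assumption 2.** Every block is selected in any $T$ consecutive iterations. There are constants $\underline\alpha,\bar\alpha>0$ and $\delta\in(0,1)$ such that
$$
\underline\alpha\le\alpha_k\le\min\{\bar\alpha,1/L_k\},\qquad(1+\alpha_k\ell_k)\beta_k^2\le\delta\,\frac{\alpha_k}{\alpha_{k^-}}.\tag{5}
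$$

For $\alpha_k=1/(2L_k)$, this allows $\beta_k\le\beta\sqrt{L_{k^-}/L_k}$ with any $\beta<\sqrt{2/3}$. The corresponding bound in [21] is $\beta<1/6$. Assumptions 1 and 2 are in force throughout this section.

Put $E_k=\|x^k-x^{k-1}\|^2/(2\alpha_k)$, with $E_{k^-}=0$ at a first update. Let $K_k$ be the sum, over all blocks, of the value of $E$ at that block's latest update up to iteration $k$.

**Lemma 3.1.** *There is $C_0>0$ such that $V_k:=F(x^k)+\frac{1+\delta}2K_k+C_0\sigma^{2k}$ satisfies*
$$V_{k-1}-V_k\ge\frac{1-\delta}4\,(E_k+E_{k^-}+\sigma^{2k}).\tag{6}$$
*The sequence $\{x^k\}$ is bounded, and $V_k$ and $F(x^k)$ converge to a common limit $F^*$.*

*Proof.* The points $x^{k-1},\hat x^k,x^k$ differ only in block $b_k$. Expanding $f$ at $\hat x^k$ from above and from below gives
$$f(x^k)-f(x^{k-1})\le\langle\nabla f(\hat x^k),x^k-x^{k-1}\rangle+\frac{L_k}2\|x^k-\hat x^k\|^2+\frac{\ell_k}2\|x^{k-1}-\hat x^k\|^2.$$
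Concavity of $h$ gives
$$P(x_j^k)-P(x_j^{k-1})\le w_j^k\big(g(x_j^k)-g(x_j^{k-1})\big)\qquad(j\in b_k).\tag{7}$$
The objective in (4) is $1/\alpha_k$-strongly convex. Its value at $x^{k-1}_{b_k}$ therefore exceeds its minimum by at least $E_k$. Combining these facts with (5), we obtain
$$
\begin{aligned}
F(x^k)-F(x^{k-1})&\le\frac{1+\alpha_k\ell_k}{2\alpha_k}\|\hat x^k-x^{k-1}\|^2-E_k+\|e^k\|\,\|x^k-x^{k-1}\|\\
&\le\delta E_{k^-}-E_k+\frac{1-\delta}4E_k+C_1\sigma^{2k}
\end{aligned}
$$
for some $C_1$. Since $K_k-K_{k-1}=E_k-E_{k^-}$, inequality (6) holds when $C_0(\sigma^{-2}-1)\ge C_1+1$.

Now $F(x^k)\le V_k\le V_0$, so coercivity gives boundedness. Hence $V_k$ converges, and (6) gives $E_k\to0$. Every block is updated infinitely often, so $K_k\to0$. ∎

Divide the iterations into windows $W_l=\{2(l-1)T+1,\dots,2lT\}$. Each block is updated at least twice in each window. Set
$$\bar x^l=x^{2lT},\qquad\Delta_l=V_{2lT}-F^*,\qquad D_l=(\Delta_{l-1}-\Delta_l)^{1/2}.$$
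Both $\Delta_l$ and $D_l$ are positive and tend to $0$. By (5) and (6),
$$\|x^k-x^{k-1}\|+\|\hat x^k-x^{k-1}\|+\|e^k\|\le CD_l\qquad(k\in W_l).\tag{8}$$
For $k$ in the second half of $W_l$, all terms of $K_k$ come from $W_l$. Thus, for these $k$,
$$\Delta_{l-1}\le F(x^k)-F^*+CD_l^2.\tag{9}$$

In the next lemma $\omega(t)$ is either $t$ or $t\log(e+1/t)$. Both functions are increasing, are at least $t$, and satisfy $\omega(Ct)\le C\omega(t)$ for $C\ge1$.

**Lemma 3.2.** *Suppose $\|\nabla f(x)-\nabla f(y)\|\le C\omega(\|x-y\|)$ on $B_{2\rho}(x^*)$. For every large $l$ with $\bar x^l\in B_\rho(x^*)$, there is a point $y^l$ such that*
$$
\|y^l-\bar x^l\|\le CD_l,\qquad\operatorname{dist}(0,\partial F(y^l))\le C\omega(D_l),\qquad\Delta_{l-1}\le F(y^l)-F^*+C\omega(D_l)^2.\tag{10}
$$

*Proof.* For $k\in W_l$ and $j\in b_k$, optimality in (4) says that
$$\gamma_j^k:=-\nabla_jf(\hat x^k)-e_j^k-\frac{x_j^k-\hat x_j^k}{\alpha_k}\ \in\ w_j^k\,\partial g(x_j^k).$$
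By (8), every $y$ within distance $O(D_l)$ of $\bar x^l$ satisfies
$$|\gamma_j^k+\nabla_jf(y)|\le C\omega(D_l).\tag{11}$$

*Case (a).* Take $y^l=\bar x^l$. Let $k$ be the last update of coordinate $j$ in $W_l$, and write $\gamma_j^k=w_j^kv_j$ with $v_j\in\partial g(\bar x_j^l)$. The numbers $v_j$ are bounded and $h'\circ g$ is locally Lipschitz. So the subgradient $\lambda h'(g(\bar x^l_j))v_j\in\partial P(\bar x_j^l)$ differs from $\gamma_j^k$ by at most $CD_l$. Now (9) and (11) give (10).

*Case (b).* If $h'(0)=0$, the penalty is constant and case (a) applies. Assume $h'(0)>0$. Call an update of coordinate $j$ a *flip* if $x_j^{k-1}x_j^k<0$.

At a flip, $|x_j^{k-1}|\le CD_l$. For large $l$, right-continuity of $h'$ then gives $|\gamma_j^k|=w_j^k\ge\lambda h'(0)/2$, and $\gamma_j^k$ has the sign of $x_j^k$. Two successive flips in $W_l$ would give values of $\gamma_j$ at distance at least $\lambda h'(0)$, contradicting (11).

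Hence one of the last two updates of $j$ in $W_l$, say $k=k(j)$, is not a flip. Define
$$y_j^l=\begin{cases}0,&x_j^k=0,\\x_j^{k-1},&x_j^k\ne0.\end{cases}$$
Then $\|y^l-\bar x^l\|\le CD_l$. If $y_j^l=0$, we have $|\gamma_j^k|\le w_j^k\le\lambda h'(0)$. Otherwise $x_j^{k-1}$ and $x_j^k$ have the same sign, and $\gamma_j^k=\lambda h'(|y_j^l|)\operatorname{sign}y_j^l$. By (2), $\gamma_j^k\in\partial P(y_j^l)$ in both situations. Thus (11) gives the second inequality in (10).

By (7) and convexity of $g$, every update $k'$ of coordinate $j$ satisfies
$$P(x_j^{k'})-P(x_j^{k'-1})\le\gamma_j^{k'}(x_j^{k'}-x_j^{k'-1}).$$
The value $y_j^l$ equals $x_j^k$ or $x_j^{k-1}$, so at most two updates lead from it to $\bar x_j^l$. Summing over these updates and using (11) yields
$$P(\bar x_j^l)-P(y_j^l)\le-\nabla_jf(y^l)(\bar x_j^l-y_j^l)+CD_l\,\omega(D_l).$$
We also have $f(\bar x^l)-f(y^l)\le\langle\nabla f(y^l),\bar x^l-y^l\rangle+CD_l\,\omega(D_l)$. Therefore $F(\bar x^l)\le F(y^l)+C\omega(D_l)^2$, and (9) finishes the proof. ∎

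**Lemma 3.3** (Subsequence convergence). *Every limit point $x^*$ of $\{x^k\}$ is critical and satisfies $F(x^*)=F^*$.*

*Proof.* Continuity gives $F(x^*)=F^*$. By (8), a subsequence of $\bar x^l$ tends to $x^*$. Along it, Lemmas 2.2 and 3.2 give $y^l\to x^*$ and $\operatorname{dist}(0,\partial F(y^l))\to0$. The graph of $\partial F$ is closed because $F$ is continuous. ∎

**Theorem 3.4** (Global convergence). *Let Assumptions 1 and 2 hold. Suppose $F$ has the KL property at a limit point $x^*$ of the BPIREe sequence, with desingularizing function $\varphi$. If $\varphi$ satisfies (D), then*
$$\sum_k\|x^k-x^{k-1}\|<\infty,\qquad x^k\to x^*,\qquad0\in\partial F(x^*).$$
*If (J) holds at $x^*$, the same conclusion holds without (D).*

*Proof.* Under (J), take $\omega(t)=t$. Otherwise take $\omega(t)=t\log(e+1/t)$, as Lemma 2.2 permits. Choose $\rho$ so that the hypothesis of Lemma 3.2, the KL inequality and the bound $F<F^*+\eta$ hold on $B_{2\rho}(x^*)$. Put $\Phi(s)=\varphi(s/2)+\sqrt s$; a regularization of this kind is also used in [19].

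Let $l$ be large with $\bar x^l\in B_\rho(x^*)$. By (10), either $C\omega(D_l)^2\ge\Delta_{l-1}/2$ or $F(y^l)-F^*\ge\Delta_{l-1}/2$. In the second case, the KL inequality and concavity give $C\omega(D_l)\varphi'(\Delta_{l-1}/2)\ge1$. In both cases,
$$C\,\omega(D_l)\,\Phi'(\Delta_{l-1})\ge1.\tag{12}$$

For small arguments, $\Phi'(s)\le\Phi(s)/s\le1/s$ and $\omega(t)\le\sqrt t$. So (12) implies $D_l\ge c\Delta_{l-1}^2$, and hence $\log(e+1/D_l)\le C\log(1/\Delta_{l-1})$. Define
$$\Theta(s)=\begin{cases}\Phi'(s)&\text{under (J)},\\\Phi'(s)\log(1/s)&\text{otherwise.}\end{cases}$$
Near $0$ this function is nonincreasing. It is also integrable, by (3) in the second case. Inequality (12) now gives $CD_l\Theta(\Delta_{l-1})\ge1$. Since $D_l^2=\Delta_{l-1}-\Delta_l$, it follows that
$$
D_l\le C\int_{\Delta_l}^{\Delta_{l-1}}\Theta(s)\,ds,\qquad\int_{\Delta_l}^{\Delta_{l-1}}\Theta(s)^2\,ds\ge c.\tag{13}
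$$

By (8) and (13), there is a fixed $C_2$ with $\|\bar x^l-\bar x^{l-1}\|\le C_2\int_{\Delta_l}^{\Delta_{l-1}}\Theta$ for these $l$. Choose $l_0$ so large that
$$\|\bar x^{l_0}-x^*\|,\qquad C_2\int_0^{\Delta_{l_0}}\Theta,\qquad\sup_{l>l_0}\|\bar x^l-\bar x^{l-1}\|$$
are all less than $\rho/3$. If $\bar x^{l_0},\dots,\bar x^l$ lie in $B_\rho(x^*)$, summation gives $\|\bar x^l-x^*\|<2\rho/3$. Hence $\bar x^{l+1}\in B_\rho(x^*)$ as well.

By induction, (13) holds for all $l>l_0$. Using (8) again,
$$\sum_{k>2lT}\|x^k-x^{k-1}\|\le C\int_0^{\Delta_l}\Theta(s)\,ds<\infty\qquad(l\ge l_0).\tag{14}$$
The sequence therefore converges to its limit point $x^*$, which is critical by Lemma 3.3. ∎

**Theorem 3.5** (Rates). *Suppose $F$ has KL exponent $\theta\in[0,1)$ at a limit point $x^*$. Then, for large $k$:*

(i) *if $\theta\le\frac12$, then $\|x^k-x^*\|\le C\exp(-ck^{1/3})$;*

(ii) *if $\theta>\frac12$, then $\|x^k-x^*\|\le Ck^{-\frac{1-\theta}{2\theta-1}}(\log k)^{\frac1{2\theta-1}}$.*

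*Under (J), and in particular for $f$ as in Corollary 2.3, these bounds improve to $Ce^{-ck}$ and $Ck^{-\frac{1-\theta}{2\theta-1}}$.*

*Proof.* An exponent below $1/2$ can be replaced by $1/2$, so assume $\theta\ge1/2$. Then $\Theta(s)\le Cs^{-\theta}\log(1/s)$. Summing the second inequality in (13) gives
$$\int_{\Delta_l}^{\Delta_{l_0}}s^{-2\theta}\log^2(1/s)\,ds\ge c(l-l_0).$$
For $\theta=1/2$ and large $l$, this gives $\log^3(1/\Delta_l)\ge cl$. For $\theta>1/2$, it gives $\Delta_l^{1-2\theta}\log^2(1/\Delta_l)\ge cl$, and thus $\Delta_l\le C(l^{-1}\log^2l)^{1/(2\theta-1)}$.

By (14), $\|x^k-x^*\|\le C\Delta_l^{1-\theta}\log(1/\Delta_l)$ for $k\ge2lT$. This proves (i) and (ii). Under (J), the same calculation applies without the factor $\log(1/s)$ in $\Theta$. ∎

**Remark 1.** If $m=2$ and both $g'$ and $h'$ are locally Lipschitz, neither (D) nor (J) is needed. Choose $k,k+1$ in the second half of $W_l$ with $b_k\ne b_{k+1}$, and take $y^l=x^k$. This point differs from $\hat x^k$ only in block $b_k$, and from $\hat x^{k+1}$ only in block $b_{k+1}$. The two optimality conditions and Assumption 1(i) give $\|\nabla F(y^l)\|\le CD_l$. With (9), this is (10) for $\omega(t)=t$.

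## 4. The $\ell_p$ regularization problem

Let $F_p(x)=f(x)+\lambda\sum_j|x_j|^p$ with $0<p<1$. The BPIREe-$\ell_p$ algorithm of [21] uses (4) with $g=|\cdot|$, $e^k=0$ and
$$w_j^k=\lambda p\big(|x_j^{k-1}|+(\varepsilon_j^{k-1})^2\big)^{p-1}.$$
Here $\varepsilon^0_j>0$ and $\mu\in(0,1)$. The update is $\varepsilon_j^k=\varepsilon_j^{k-1}$ if $x_j^k=0$, and $0<\varepsilon_j^k\le\sqrt\mu\,\varepsilon_j^{k-1}$ otherwise.

**Theorem 4.1.** *Let Assumptions 1(i) and 2 hold, and let $F_p$ be coercive. Then $\{x^k\}$ is bounded and its support is eventually a fixed set $I$. Suppose the restriction of $F_p$ to $\mathbb R^I$ has the KL property at a limit point $x^*$. If (D) or (J) holds, the sequence has finite length and converges to $x^*$, which is critical for $F_p$. If the restriction has KL exponent $\theta$, the rates of Theorem 3.5 hold.*

*Proof.* Let $F(x,\varepsilon)=f(x)+\lambda\sum_j(|x_j|+\varepsilon_j^2)^p\ge F_p(x)$. Apply the proof of Lemma 3.1 to $F(\cdot,\varepsilon^{k-1})$ and use $\varepsilon^k\le\varepsilon^{k-1}$. It shows that $F(x^k,\varepsilon^k)+\frac{1+\delta}2K_k$ is nonincreasing. Hence $\{x^k\}$ and $\{\hat x^k\}$ are bounded.

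We identify the support as in [16]. Choose $\tau>0$ so small that
$$\lambda p(2\tau)^{p-1}\ge\sup_{k,j}|\hat x_j^k/\alpha_k-\nabla_jf(\hat x^k)|.$$
By the soft-thresholding formula, an update of $j$ returns $0$ whenever $|x_j^{k-1}|+(\varepsilon_j^{k-1})^2\le2\tau$.

Let $I$ be the set of coordinates that are nonzero infinitely often. For $j\in I$ we have $\varepsilon_j^k\to0$. If $|x_j^k|\le\tau$ for some large $k$, all later updates of $j$ return $0$, contradicting $j\in I$. Thus eventually $|x_j^k|>\tau$ for $j\in I$, and $x_j^k=\hat x_j^k=0$ for $j\notin I$. In particular, $(\varepsilon_j^k)^2\le C\mu^k$ for $j\in I$.

Let $h(t)=t^p$ for $t\ge\tau/2$, continued by its tangent line on $[0,\tau/2]$. For large $k$, the vector $x_I^k$ satisfies the optimality condition of (4) on $\mathbb R^I$ for this $h$, with errors
$$e_j^k=\big(w_j^k-\lambda p|x_j^{k-1}|^{p-1}\big)\operatorname{sign}x_j^k=O(\mu^k).$$
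Section 3 uses coercivity only for boundedness, and its remaining arguments concern only large $k$. Blocks disjoint from $I$ give idle iterations, which do not affect the estimates. So Theorems 3.4 and 3.5 apply on $\mathbb R^I$. Finally, $\partial|\cdot|^p(0)=\mathbb R$, so $x^*$ is critical for $F_p$. ∎

## 5. Examples showing sharpness

Identify $\mathbb R^2$ with $\mathbb C$, and let $x=(u_1,u_2,u_3)\in\mathbb C^3$ have the three blocks $u_1,u_2,u_3$. Put
$$
z=u_1+u_2+u_3,\qquad A=\operatorname{Im}(\bar u_1u_2+\bar u_2u_3+\bar u_3u_1),
$$
$$
S=|u_2-u_1|^2+|u_3-u_2|^2+|u_1-u_3|^2.
$$
Thus $A$ is twice the signed area of the triangle $u_1u_2u_3$.

Call $\psi:\mathbb R\to\mathbb R$ a *profile* if it is convex, vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has a $5$-Lipschitz derivative. Define
$$
H_\psi(x)=\psi(|z|-1)+A\log(1/S),\qquad f=\chi H_\psi+(\|x\|-3)_+^2.\tag{15}
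$$
Here $A\log(1/S)=0$ when $S=0$. The cutoff $\chi$ is semialgebraic and $C^2$, with $\chi=1$ for $\|x\|\le2$ and $\chi=0$ for $\|x\|\ge3$.

We take $h=0$, $\beta_k=0$, $e^k=0$, $\alpha_k=\alpha$ and the cyclic order. BPIREe is then cyclic block gradient descent on $f$. For small $s>0$, set
$$Q(s)=\psi'(\psi^{-1}(s))^2,\qquad M(s)=\frac{\log(1/s)}{\sqrt{Q(s)}},$$
and let $\Gamma=\{(u,u,u)/3:|u|=1\}$.

The area term turns the iterates almost perpendicular to the gradient of the first term, so they wind around $\Gamma$. Earlier nonconvergence examples include Powell's, for exact coordinate minimization [13], and the spiral of Absil et al. [1], where the KL property fails.

**Lemma 5.1.** *For every profile, $f$ is coercive and satisfies Assumption 1(i) with a global constant $L$. This constant can be chosen so that the following hold.*

(i) *Near $\Gamma$, $\|\nabla f\|^2\ge\min\{Q(f/2),f\}$ wherever $f>0$.*

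(ii) *For every $\alpha\in(0,1/L]$, there is an initial point for which $\operatorname{dist}(x^k,\Gamma)\to0$ and $f_k:=f(x^k)$ decreases strictly to $0$. The arguments $\vartheta_k$ of $z(x^k)$ can be chosen so that $\vartheta_{k+1}-\vartheta_k\to0$ and*
$$
\vartheta_{k+1}-\vartheta_k\ge c\int_{f_{k+1}}^{f_k}M(4s)\,ds,\qquad\int_{f_{k+1}}^{f_k}M(4s)^2\,ds\le C.\tag{16}
$$

*In particular, if $\int_0M=\infty$, the set of limit points is $\Gamma$.*

The proof is in the Appendix.

**Theorem 5.2** (Necessity of (D)). *Let $\varphi$ be any desingularizing function violating (D). There is a coercive $f:\mathbb R^6\to\mathbb R$, with three blocks and a global block Lipschitz constant $L$, that has the KL property at every point of $\Gamma$ with desingularizing function $\varphi(s)+2\sqrt s$. For every $\alpha\in(0,1/L]$, some cyclic BPIREe sequence with stepsize $\alpha$ has decreasing objective values and has $\Gamma$ as its set of limit points.*

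*Proof.* The function $q(s)=\min\{s,\varphi'(s)^{-2}\}$ is continuous, positive and nondecreasing. For small $s$, put $\tilde q(s)=s^{-1}\int_{2s}^{3s}q(t)\,dt$. Then
$$q(2s)\le\tilde q(s)\le q(3s),\qquad0\le\tilde q'(s)\le3q(3s)/s\le9,$$
and $\tilde q^{-1/2}$ is integrable at $0$.

On a short interval $[0,r_1]$, let $\psi$ be the inverse of $s\mapsto\int_0^s\tilde q^{-1/2}$. Then $\psi'=\sqrt{\tilde q(\psi)}$, $\psi'(0)=0$ and $\psi''=\tilde q'(\psi)/2\in[0,9/2]$. Extend $\psi$ by zero to the left and by its tangent line to the right. This gives a profile with $Q=\tilde q$ near $0$.

By Lemma 5.1(i), $\|\nabla f\|^2\ge q(f)$ near $\Gamma$ wherever $f>0$. Since $f=0$ on $\Gamma$ and $q(s)^{-1/2}\le\varphi'(s)+s^{-1/2}$, the stated KL property holds. Also $M(s)\ge\varphi'(3s)\log(1/s)$, which is not integrable at $0$ by (3). Lemma 5.1 completes the proof. ∎

Adding $2\sqrt s$ does not affect (D). By Remark 1, three is the smallest number of blocks for such an example with a smooth penalty.

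**Example 5.3.** Let $\psi(r)=e^{-1/r}$ on $(0,1/10]$, extended in the same way. Then $f$ is definable in the o-minimal structure $\mathbb R_{\exp}$, and so it is a KL function. Near $\Gamma$, on the side $|z|>1$,
$$f(x)=e^{-1/(|z|-1)}+A\log(1/S).$$
Here $Q(s)=s^2\log^4(1/s)$ and $M(s)=1/(s\log(1/s))$. Thus $\int_0M=\infty$, and the bounded sequence of Lemma 5.1 does not converge.

**Theorem 5.4** (Optimality of the rates). *For every $\theta\in[\frac12,1)$, there is a problem of the form (15) and a cyclic BPIREe sequence converging to a point $x^*$ with KL exponent $\theta$ such that, for large $k$,*
$$
\|x^k-x^*\|\ge\begin{cases}c\exp(-Ck^{1/3}),&\theta=\frac12,\\[2pt]c\,k^{-\frac{1-\theta}{2\theta-1}}(\log k)^{\frac1{2\theta-1}},&\theta>\frac12.\end{cases}
$$

*Proof.* Take a profile equal to $r^{1/(1-\theta)}$ for small $r>0$. Then $Q(s)\asymp s^{2\theta}$, and Lemma 5.1(i) gives KL exponent $\theta$ on $\Gamma$. By Theorem 3.4, the sequence of Lemma 5.1(ii) converges to some $x^*\in\Gamma$. Hence $\vartheta_k$ converges to some $\vartheta_\infty$. Summing the inequalities in (16) gives, for large $k$,
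$$\|x^k-x^*\|\ge c(\vartheta_\infty-\vartheta_k)\ge cf_k^{1-\theta}\log(1/f_k),\qquad\int_{f_k}^{f_0}s^{-2\theta}\log^2(1/s)\,ds\le Ck.$$
The last inequality yields $f_k\ge\exp(-Ck^{1/3})$ if $\theta=1/2$. It yields $f_k\ge c(k^{-1}\log^2k)^{1/(2\theta-1)}$ if $\theta>1/2$. Substitution proves the claim. ∎

**Remark 2.** The zero penalty is only a convenience. Let $P(t)=\lambda\log(1+|t|)$ and $b=(10,\dots,10)$, and use the loss $f(x-b)-\chi(x-b)\sum_jP(x_j)$. The translated iterates stay in the positive orthant, where (4) is the same block gradient step. With $\alpha=1/(2L')$, where $L'\ge L$ is a block constant of the new loss, every hypothesis of the convergence theorem of [21] holds except (J).

## 6. Conclusions

For BPIREe, the joint Lipschitz assumption can be omitted whenever the desingularizing function satisfies the Dini condition, and this condition is sharp already for three blocks. For semialgebraic losses the assumption is automatic. For general losses, omitting it changes the worst-case rates to those of Theorem 3.5. The convergence results also cover nonsmooth concave penalties and $\ell_p$ regularization, without a monotonicity safeguard.

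## Appendix: Proof of Lemma 5.1

**Step 1: regularity.** Put $B=A\log(1/S)$. We have
$$|A|\le S,\qquad\nabla_1A=\mathrm i(u_3-u_2),\qquad\|\nabla A\|=\sqrt S,\qquad\|\nabla S\|\le C\sqrt S.$$
For $S>0$,
$$\nabla B=\log(1/S)\nabla A-A\nabla S/S.\tag{17}$$
So $B$ is $C^1$, with zero gradient where $S=0$.

Since $A$ is affine in $u_1$, the block Hessian contains no logarithmic term:
$$\nabla_1^2B=-\frac{\nabla_1A\otimes\nabla_1S+\nabla_1S\otimes\nabla_1A+A\nabla_1^2S}{S}+\frac{A\,\nabla_1S\otimes\nabla_1S}{S^2}.$$
It is bounded by an absolute constant. For fixed $u_2,u_3$, the function $S$ vanishes at no more than one point. Hence $\nabla_1B$ is Lipschitz in $u_1$. Cyclic symmetry gives the same for the other blocks.

The gradient of $z\mapsto\psi(|z|-1)$ is $5$-Lipschitz. Thus $H_\psi$ has a global block Lipschitz constant $L_0$ that does not depend on the profile. By the product rule, $f$ has a global block constant too, and we choose it with $L\ge L_0$. Coercivity is clear from (15).

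**Step 2: proof of (i).** The gradient of $\psi(|z|-1)$ lies in the diagonal $\{(u,u,u)\}$. Since $B$ is invariant under common translations of the three points, $\nabla B$ is orthogonal to the diagonal. For small $S$, (17) gives
$$\|\nabla B\|^2\ge S(\log(1/S)-C)^2\ge2|B|.$$
Near $\Gamma$ we therefore have $\|\nabla f\|^2\ge\psi'(|z|-1)^2+2|B|$. If $f>0$, then $\psi(|z|-1)\ge f/2$ or $B\ge f/2$. As $Q$ is nondecreasing, (i) follows.

**Step 3: candidate sequences.** Fix $\alpha\in(0,1/L]$ and let $r_0>0$ be small. In Steps 3–5, $o(1)$ denotes a real or complex quantity that tends to $0$ with $r_0$, uniformly in the index $k$, the points $z,z'$ and the sequence $\zeta$ below.

Let $\bar\psi$ be the profile equal to $\psi$ on $(-\infty,r_0]$ and affine on $[r_0,\infty)$. For $|z|>1$, define
$$a(z)=\bar\psi'(|z|-1),\qquad N(z)=2\log\frac1{a(z)},\qquad v(z)=\mathrm i\,\frac{a(z)}{N(z)}\,\frac z{|z|}.$$
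The function $a$ is $5$-Lipschitz and $0<a(z)\le5\min\{|z|-1,r_0\}$. Hence $1/N=o(1)$, and for small $r_0$,
$$|z'-z|\le4|v(z)|\quad\Longrightarrow\quad|z'|>1\ \text{ and }\ v(z')=(1+o(1))v(z).\tag{18}$$

Let $\mathcal Z$ be the set of complex sequences $\zeta=(\zeta_k)_{k\ge0}$ with $\zeta_0=1$ and $|\zeta_k-1|\le1/4$. It is convex, and it is compact in the product topology. Given $\zeta\in\mathcal Z$, put $z_{-2}=z_{-1}=z_0=1+r_0/4$ and define recursively
$$d_k=\zeta_k\,v(z_{k-2}),\qquad z_{k+1}=z_k+d_k+d_{k+1}+d_{k+2}\qquad(k\ge0).$$

We claim that, for all $k$,
$$|z_k|>1,\qquad|z_{k+1}-z_k-3v(z_k)|\le|v(z_k)|.\tag{19}$$
Suppose this holds at the earlier indices. By (18), $|z_k|>1$, and both $v(z_{k-2})$ and $v(z_{k-1})$ equal $(1+o(1))v(z_k)$. The second left-hand side in (19) is then at most $(3/4+o(1))|v(z_k)|$. This proves the claim by induction.

Set $p_0=(z_0-2d_0-d_1)/3$ and $p_{k+1}=p_k+d_k$. The triple $X_k=(p_k,p_{k+1},p_{k+2})$ has coordinate sum $z_k$. Moreover,
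$$S_k:=S(X_k)=|d_k|^2+|d_{k+1}|^2+|d_k+d_{k+1}|^2\asymp|v(z_k)|^2.$$
Consequently,
$$\log(1/S_k)=N(z_k)+2\log N(z_k)+O(1)=(1+o(1))N(z_k).\tag{20}$$

**Step 4: an exact orbit.** We seek $\zeta$ such that
$$p_{k+3}=p_k-\alpha\nabla_1H_{\bar\psi}(X_k)\qquad(k\ge0).\tag{21}$$
Note that $p_{k+3}-p_k=z_{k+1}-z_k$. Put
$$R_k=\frac{z_{k+1}-z_k}\alpha-\frac{A\nabla_1S}S(X_k),\qquad\text{so that}\quad|R_k|\le C|v(z_k)|,$$
with $C$ independent of $r_0$. By (17), equation (21) reads
$$a(z_k)\frac{z_k}{|z_k|}+\mathrm i\,d_{k+1}\log(1/S_k)+R_k=0.$$
After multiplication by $\mathrm i$, it becomes
$$\zeta_{k+1}=\mathcal T(\zeta)_{k+1}:=\frac{N(z_k)v(z_k)+\mathrm iR_k}{v(z_{k-1})\log(1/S_k)}.$$

Set $\mathcal T(\zeta)_0=1$. By (18)–(20), $\mathcal T(\zeta)_{k+1}=1+o(1)$. Thus $\mathcal T$ maps $\mathcal Z$ into itself when $r_0$ is small. Each component of $\mathcal T$ depends continuously on finitely many entries of $\zeta$, so $\mathcal T$ is continuous.

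By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. A fixed point of $\mathcal T$ satisfies (21). Since $H_{\bar\psi}$ is invariant under cyclic permutations, the $k$th cyclic block gradient iterate from $X_0$ is a cyclic rearrangement of $X_k$.

**Step 5: behaviour of the orbit.** Write $f_k=H_{\bar\psi}(X_k)$ and $t_k=\bar\psi(|z_k|-1)>0$. Every profile satisfies $(\psi')^2\le10\psi$, by integration of $2\psi'\psi''\le10\psi'$. Hence
$$|B(X_k)|\le S_k\log(1/S_k)\le C\,a(z_k)^2/N(z_k)=o(1)\,t_k,$$
and so $f_k=(1+o(1))t_k$.

Block smoothness and $\alpha L_0\le1$ give
$$\frac{|z_{k+1}-z_k|^2}{2\alpha}\le f_k-f_{k+1}\le\frac{3|z_{k+1}-z_k|^2}{2\alpha}.$$
With (19), this yields, for small $r_0$,
$$f_k-f_{k+1}\asymp|v(z_k)|^2,\qquad f_{k+1}\ge f_k/2,\qquad t_k\le2f_k.\tag{22}$$

Since $f_k$ decreases, $t_k\le2t_0=2\psi(r_0/4)<\psi(r_0)$, where the last step uses convexity. Thus $1<|z_k|<1+r_0$. Since $S_k=o(1)$ as well, the orbit stays in the open region where $H_{\bar\psi}=H_\psi=f$. It is therefore an orbit $\{x^k\}$ for $f$, with $f(x^k)=f_k$. By (22), $v(z_k)\to0$. It follows that $|z_k|\to1$, $S_k\to0$ and $f_k\to0$, so $\operatorname{dist}(x^k,\Gamma)\to0$.

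By (19),
$$\frac{z_{k+1}}{z_k}=1+\mathrm i\,\tau_k\frac{|v(z_k)|}{|z_k|}\qquad\text{with }|\tau_k-3|\le1.$$
We can therefore choose the arguments so that $\vartheta_{k+1}-\vartheta_k\asymp|v(z_k)|$. In particular, these increments are positive and tend to $0$.

Finally, $a(z_k)^2=Q(t_k)\le10t_k$, so $1/|v(z_k)|\ge cM(t_k)$. For $s\in[f_{k+1},f_k]$, (22) gives $t_k\le4s$. Since $M$ is nonincreasing, $M(4s)\le C/|v(z_k)|$ on this interval. Integrating this bound and its square over the interval, whose length is comparable to $|v(z_k)|^2$, proves (16).

If $\int_0M=\infty$, then $\vartheta_k\to\infty$ with increments tending to $0$. Every point of $\Gamma$ is then a limit point. ∎
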